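# Adaptive Experiments for Policy Learning: The Minimax Regret for Every Policy Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive experiment serves its own participants and also produces a policy for later use. Existing guarantees for either goal depend on the size or worst-case dimension of the policy class, and are known to be tight only for particular classes. We determine the minimax regret for every policy class, context distribution and number of actions, and for every weighting of the two goals. The answer is an inverse-propensity-weighted entropy. Our upper and lower bounds match up to powers of $\log(KT)$, where $K$ is the number of actions and $T$ the horizon. The gap does not depend on the class. The result concerns designs whose regret grows at most proportionally when outcomes drift slightly, and we show that this qualification is necessary. Among such designs, adaptivity improves the minimax regret of the learned policy by at most logarithmic factors, and minimizing the participants' regret never requires exploring outside the class.

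## 1 Introduction

Clinical trials, recommender systems and field experiments increasingly update their assignment rules as data arrive. The resulting log is then used to select a personalized policy. Zhan, Ren, Athey and Zhou (2021) studied this selection step without any outcome model. They assumed that each action has probability at least $g_t$ in round $t$, and identified $G=\sum_t g_t$ as the effective sample size. They closed by asking whether the estimator's weights can be tailored to the policy under evaluation, and whether the framework can guide the design of the experiment itself.

Behind the second question is a more basic one. An exploration floor harms participants in order to help those treated later. For a given policy class and population, what is the best achievable trade-off, and which design achieves it?

There are three difficulties. First, the relevant distance between policies depends on the assignment probabilities, which the experimenter chooses. Second, the cost of those probabilities depends on the unknown outcomes. Third, a lower bound must cover designs that first locate the promising part of the class and then sample only there.

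### 1.1 Our Contributions and Related Work

We introduce a functional $F_T(\rho,e,\gamma)$ of a prior $\rho$ on the policy class, an assignment rule $e$ and a scale $\gamma$ (Definition 1). Let $e_\rho$ be the rule that follows a policy drawn from $\rho$. Up to logarithmic factors, the minimax regret per person is as follows.

| Objective | Minimax regret |
|---|---|
| Learned policy, from a log with floors $g_t$ | $\sup_{\rho,\gamma}F_T(\rho,G/T,\gamma)$ |
| Learned policy, from the best design | $\sup_{\rho,\gamma}\inf_e F_T(\rho,e,\gamma)$ |
| Participants | $\sup_{\rho,\gamma}F_T(\rho,e_\rho,\gamma)$ |
| Weight $\theta$ on participants, $1-\theta$ on the learned rule | $\sup_{\rho,\gamma}\inf_{e:\,\theta e\le e_\rho}F_T(\rho,e,\gamma)$ |

The last row is our main result and contains the two above it. The first row is close to classical entropy bounds and is included for comparison.

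The closest earlier results leave gaps that grow with the class. For finite classes, cumulative regret $O(\sqrt{KT\log|\Pi|})$ is attainable (Auer et al., 2002). Nearly the same rate is attainable with an optimization oracle (Dudík et al., 2011; Agarwal et al., 2014; Banihashem and Hajiaghayi, 2026). The corresponding lower bounds use specially constructed classes (Agarwal et al., 2012). Eldowa et al. (2024) give class-dependent bounds that are tight for certain families. The decision-estimation theory of Foster et al. (2021) and Chen et al. (2024) applies very generally. For convex models, it places the sample complexity between the maximum and the product of an exploration term and an entropy term. To our knowledge, no earlier result matches up to $\operatorname{polylog}(KT)$ for every class and context distribution.

### 1.2 Other Related Work

Bibaut et al. (2021) and Jin et al. (2022) study learning from a given adaptive log, and we use the pessimism principle of the latter. Li et al. (2022) and Krishnamurthy et al. (2023) design experiments with instance-dependent guarantees that involve the logarithm of the class size.

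Our estimator combines PAC-Bayesian chaining (Audibert and Bousquet, 2007; see also Asadi et al., 2018) with the smoothed importance weights of Neu (2015). Our design extends the feasibility programs of Dudík et al. (2011) and Agarwal et al. (2014). The role of $e_\rho$ parallels that of probability matching in Russo and Van Roy (2016). Drift is treated as in bandits with corruption (Lykouris et al., 2018; Gupta et al., 2019). The lower bound uses an entropy-decrement argument related to correlation rounding (Raghavendra and Tan, 2012), and a posterior centering suggested by stochastic localization (Eldan, 2013).

## 2 Adaptive Experiments and Policy Learning

There are $T\ge2$ rounds and $K\ge2$ actions. For a function $f$ of a context and an action, write
$$\int f=\mathbb E_{X\sim P_X}\sum_{w=1}^K f(X,w),\qquad\text{and set}\qquad \Lambda=2\log(KT)+4 .$$
A *rule* is a measurable function $e\ge0$ with $\sum_w e(x,w)=1$. A *policy* $\pi$ maps contexts to actions, and we identify it with the rule $\pi(x,w)=\mathbf 1\{\pi(x)=w\}$. The class $\Pi$ is any nonempty set of policies. Both $\Pi$ and $P_X$ are known. The letter $C$ denotes universal constants.

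In round $t$, a *design* selects a rule $e_t$ using past observations and its own random seed. It observes $X_t$, draws $W_t\sim e_t(X_t,\cdot)$ and observes $Y_t$. After round $T$ it outputs a rule $e_{T+1}$.

**Assumption 1.** The context $X_t\sim P_X$ is independent of the past. Given the past and $(X_t,W_t)$, the outcome $Y_t\in[0,1]$ has mean $\mu_t(X_t,W_t)$, where $\mu_t$ is determined by earlier observations.

An *environment* specifies these outcome laws and a fixed nominal mean function $\mu$ with values in $[0,1]$. Its *drift* is
$$\delta=\frac1T\sum_{t=1}^T\mathbb E\int|\mu_t-\mu| .$$
The usual stationary model has $\delta=0$. No structure is imposed on $\mu$.

### 2.1 Designs and Metrics

Let $Q(e)=\int\mu e$ and $Q^*=\sup_{\pi\in\Pi}Q(\pi)$. For $\theta\in[0,1]$, define
$$R_\theta=\frac{\theta}{T}\sum_{t=1}^T\mathbb E[Q^*-Q(e_t)]+(1-\theta)\,\mathbb E[Q^*-Q(e_{T+1})].$$
This is the regret per person when participants make up a share $\theta$ of everyone treated. For $A\ge1$, the minimax regret is
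$$\mathcal R_T(\theta,A)=\inf_{\text{designs}}\ \sup_{\text{environments}}\{R_\theta-A\delta\}.$$
It is the smallest $r$ for which one can guarantee $R_\theta\le r+A\delta$. Tolerance of drift is a mild demand. For example, any adversarial bandit algorithm meets it for $\theta=1$ with $A=2$, because drift changes the value of each rule by at most $\int|\mu_t-\mu|$.

We also consider the offline problem of Zhan et al. (2021). Here $\delta=0$, and an unknown design satisfies $e_t\ge g_t$ for known constants $g_t\in(0,1/K]$. The learner sees only $(X_t,W_t,Y_t,e_t(X_t,W_t))_{t\le T}$. We write $\mathcal R^{\rm fl}_T$ for the minimax value of $R_0$ in this problem.

### 2.2 Policy Class Complexity

A *prior* $\rho$ is a finitely supported distribution on $\Pi$, and $e_\rho=\mathbb E_{\pi\sim\rho}\pi$. A *hint* is any random element $V$ jointly distributed with $\pi\sim\rho$. Define
$$m_V(x,w)=\mathbb P(\pi(x)=w\mid V),\qquad v_V=\mathbb E[m_V(1-m_V)].$$
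Thus $m_V$ is random, while $v_V$ is a deterministic function satisfying $v_V\le e_\rho$. Mutual information is denoted by $I$.

**Definition 1.** For $\gamma>0$ and a function $e$ with values in $[0,1]$, let
$$F_T(\rho,e,\gamma)=\inf_V\Big\{\int\frac{v_V}{1+\gamma e}+\frac{\gamma\,I(\pi;V)}{T}\Big\}.$$
Let $\mathcal E_\theta(\rho)$ be the set of rules $e$ with $\theta e\le e_\rho$. Define
$$\kappa_T(\theta)=\sup_{\rho,\gamma}\ \inf_{e\in\mathcal E_\theta(\rho)}F_T(\rho,e,\gamma),\qquad \kappa^{\rm fl}_T=\sup_{\rho,\gamma}F_T(\rho,G/T,\gamma).$$

The first term of $F_T$ is the uncertainty left after the hint, discounted where $e$ supplies data. The second is the price of the hint. The set $\mathcal E_0(\rho)$ contains all rules, while $\mathcal E_1(\rho)=\{e_\rho\}$.

To relate $F_T$ to covering, define the weighted Hamming distance
$$d_{e,\gamma}(\pi,\pi')=\int\frac{|\pi-\pi'|}{1+\gamma e}.$$
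By the Gibbs variational formula,
$$b_n(\pi;\rho,e,\gamma):=-\frac\gamma n\log\mathbb E_{\pi'\sim\rho}\exp\Big(-\frac n\gamma d_{e,\gamma}(\pi,\pi')\Big)=\min_{\nu}\Big\{\mathbb E_{\pi'\sim \nu}d_{e,\gamma}(\pi,\pi')+\frac\gamma n\mathrm{KL}(\nu\|\rho)\Big\}.\tag{1}$$

**Lemma 1.** $\mathbb E_{\pi\sim\rho}\,b_n(\pi;\rho,e,\gamma)\le2F_n(\rho,e,\gamma)$.

*Proof.* Given a hint $V$, let $\pi'$ be a conditionally independent copy of $\pi$. In (1), take $\nu$ to be the law of $\pi'$ given $\pi$. The expected distance is $2\int v_V/(1+\gamma e)$. The expected divergence is $I(\pi;\pi')\le I(\pi;V)$. ∎

A finite set of policies partitions the contexts into finitely many *cells*, on each of which all those policies are constant. We ignore cells of probability zero.

## 3 Regret Lower Bound

**Theorem 1.** The following hold for every $\Pi$ and $P_X$.

(a) If $\kappa_T(\theta)>1/T$, then for every $A\ge1$,
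$$\mathcal R_T(\theta,A)\ge\frac{\kappa_T(\theta)}{704\,A\,\Lambda^{3/2}}.$$

(b) If $\kappa_T^{\rm fl}>1/T$, then $\mathcal R_T^{\rm fl}\ge\kappa_T^{\rm fl}/(704\Lambda^{3/2})$.

The proof first finds a hint containing everything about $\pi$ that is cheap to learn. It then builds an environment that favors $\pi$ but reveals nothing about this hint until the design has paid a large exploration cost.

### 3.1 A Stable Hint

Let $h$ be the binary entropy function, and put $h_V=\mathbb E\,h(m_V)$.

**Lemma 2.** Fix $\rho$, $\gamma>0$, $\eta\in(0,1]$ and $\varepsilon\ge1/T$. Let $\mathcal E$ be a nonempty compact set of $[0,1]$-valued functions that are constant on the cells of the support of $\rho$. Suppose $F_T(\rho,e,\gamma)\ge\varepsilon$ for all $e\in\mathcal E$. Then there are a hint $V$ and a minimizer $e$ of $\int h_V/(1+\gamma e)$ over $\mathcal E$ with the following properties, where $a=1/(1+\gamma e)$ and $D=\int av_V$.

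(i) $D\ge\varepsilon/2$ and $\int ah_V\le\Lambda D$.

(ii) For every random element $U$ defined jointly with $(\pi,V)$,
$$I(\pi;U\mid V)\le I_0:=\frac{\eta^2T\varepsilon}{6\Lambda^2\gamma}\quad\Longrightarrow\quad \mathbb E\int a\,|m_{(V,U)}-m_V|\le\eta D .$$

*Proof.* We use two elementary inequalities, where $\mathrm{kl}$ is the Bernoulli divergence:
$$u(1-u)\le h(u)\le2u(1-u)\log(KT)+\frac1{KT},\tag{2}$$
$$(u-m)^2\le2\,\mathrm{kl}(u\|m)\,\big[m(1-m)+|u-m|\big].\tag{3}$$
For the upper bound in (2), assume $u\le1/2$ by symmetry. Then $h(u)\le u+u\log(1/u)$, and this concave function lies below its tangent at $1/(KT)$. For (3), write $\mathrm{kl}(u\|m)=\int_m^u\frac{u-z}{z(1-z)}dz$ and use that $z(1-z)$ is 1-Lipschitz.

Start with the trivial hint $V_0$. Given $V_k$, choose a minimizer as in the statement. Call the minimum $\Psi_k$, and define $a_k$ and $D_k$ accordingly. If (ii) fails for some $U$, set $V_{k+1}=(V_k,U)$. Otherwise stop.

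Let $N=\lceil2\Lambda^2/\eta^2\rceil\le3\Lambda^2/\eta^2$. For $k\le N$, the chain rule gives $I(\pi;V_k)\le NI_0\le T\varepsilon/(2\gamma)$. The hypothesis on $F_T$ then gives $D_k\ge\varepsilon/2\ge1/(2T)$. By (2), $D_k\le\Psi_k\le\Lambda D_k$. Thus (i) holds at each of these steps.

Suppose (ii) fails at step $k$, so that $\Delta:=\mathbb E\int a_k|m_{V_{k+1}}-m_{V_k}|>\eta D_k$. Evaluate the objective for $V_{k+1}$ at the minimizer for $V_k$. By (3) and the Cauchy–Schwarz inequality,
$$\Psi_k-\Psi_{k+1}\ge\mathbb E\int a_k\,\mathrm{kl}(m_{V_{k+1}}\|m_{V_k})\ge\frac{\Delta^2}{2(D_k+\Delta)}\ge\frac{\eta^2D_k}{4}\ge\frac{\eta^2}{4\Lambda}\Psi_k .$$
Since $\Psi_0\le K$, a run of $N$ failures would give $\Psi_N\le K\exp(-\Lambda/2)<1/(2T)$. This contradicts $\Psi_N\ge D_N$, so the procedure stops earlier. ∎

### 3.2 Proof of Theorem 1

For part (a), fix $\varepsilon\in[1/T,\kappa_T(\theta))$. Choose $\rho$ and $\gamma$ such that $F_T(\rho,e,\gamma)\ge\varepsilon$ throughout $\mathcal E_\theta(\rho)$. Apply Lemma 2 to the cell-constant members of $\mathcal E_\theta(\rho)$, with $\eta=1/(16A)$. Set
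$$s=\eta\sqrt{\frac{\varepsilon}{60\Lambda^3D}},\qquad\text{so that}\qquad s\le\frac14,\qquad sD\ge\frac{\eta\varepsilon}{11\Lambda^{3/2}},\qquad \frac{10s^2\Lambda DT}{\gamma}=I_0.\tag{4}$$

**Step 1: A cost for exploration.** With the convention $0/0=0$, define
$$c=\frac s2\,\gamma a^2e\,\frac{v_V}{e_\rho}\,\mathbf 1\{\theta e=e_\rho\},\qquad z(x)=\sum_w(\gamma a^2e\,h_V)(x,w).$$
We have $\gamma a^2e\le\min\{1/4,a\}$ and $v_V\le e_\rho$. Hence
$$0\le c\le s/8,\qquad\int ce_\rho\le sD/2,\qquad \mathbb E z(X)\le\Lambda D.\tag{5}$$
We claim that, pointwise,
$$\gamma a^2v_V\le z+2\theta c/s.\tag{6}$$
Where $\theta e=e_\rho$, the left side equals $2\theta c/s$. Where $\theta e(x,w)<e_\rho(x,w)$, it is feasible to move a little probability to $w$ from any other action $w'$ with $e(x,w')>0$. Optimality of $e$ therefore gives $(\gamma a^2h_V)(x,w)\le(\gamma a^2h_V)(x,w')$. Averaging over $w'\sim e(x,\cdot)$ and using $v_V\le h_V$ proves (6).

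**Step 2: The environments.** Fix a design and draw $(\pi,V)$. Outcomes are Bernoulli, with nominal mean
$$\mu=\mu^0+sa(\pi-m_V),\qquad\text{where }\mu^0=\tfrac12-c .$$
Let $\tau$ be the first $t\le T$ at which $\sum_{i\le t}\theta c(X_i,W_i)\ge sDT$. Set $\tau=\infty$ if there is no such $t$. The event $\{t\le\tau\}$ is determined before round $t$.

Let $m_t$ be the posterior mean of $\pi$ given $V$ and the observations before round $t$. For $t\le\tau$, set
$$\mu_t=\mu^0+sa\lambda_t(\pi-m_t),\qquad\lambda_t=\min\Big\{1,\frac{m_V(1-m_V)}{m_t(1-m_t)}\Big\},$$
with $\lambda_t=1$ if the denominator vanishes. For $t>\tau$, set $\mu_t=\mu$. All these means lie in $[1/8,3/4]$.

The definition is recursive through Bayes' rule. Given the past, the laws of contexts and actions do not involve $(\pi,V)$. Hence $m_t$ is unchanged by also conditioning on the seed and on $(X_t,W_t)$.

Let $U$ consist of the seed and the observations through round $\min\{\tau,T\}$. Averaging $\mu_t$ over the posterior of $\pi$ gives exactly $\mu^0$ for $t\le\tau$. Since $\mu^0$ is deterministic, *$U$ is independent of $V$*.

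**Step 3: The information is small.** We have $\mathrm{kl}(\mu_t\|\mu^0)\le5(\mu_t-\mu^0)^2$ and $\lambda_t^2m_t(1-m_t)\le m_V(1-m_V)$. The chain rule and the independence just proved give
$$I(\pi;U\mid V)=\mathbb E\sum_{t\le\tau\wedge T}\mathrm{kl}(\mu_t\|\mu^0)(X_t,W_t)\le5s^2\,\mathbb E\sum_{t\le\tau\wedge T}(a^2v_V)(X_t,W_t).$$
Because $DT\ge1/2$, the stopped sum of $\theta c$ is at most $sDT+s/8\le2sDT$. By (4), (5) and (6),
$$I(\pi;U\mid V)\le\frac{5s^2}{\gamma}(\Lambda DT+4DT)\le I_0 .$$
Apply Lemma 2(ii) to the initial segments of $U$. For every $t\le T+1$,
$$\mathbb E\Big[\mathbf 1\{t\le\tau\}\int a|m_t-m_V|\Big]\le\eta D.\tag{7}$$

**Step 4: The drift is small.** For $t\le\tau$,
$$|\mu_t-\mu|\le sa\big[(1-\lambda_t)|\pi-m_t|+|m_t-m_V|\big].$$
The posterior mean of $(1-\lambda_t)|\pi-m_t|$ is $2[m_t(1-m_t)-m_V(1-m_V)]_+$, which is at most $2|m_t-m_V|$. By (7), the drift averaged over $(\pi,V)$ is at most $3\eta sD$.

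**Step 5: The regret is large.** For each $t\le T+1$,
$$Q^*-Q(e_t)\ge Q(\pi)-Q(e_t)=\int c(e_t-\pi)+s\int a(\pi-m_V)(\pi-e_t).$$
The product $(\pi-m_V)(\pi-e_t)$ is nonnegative because $\pi\in\{0,1\}$. Its posterior mean is
$$m_V(1-m_V)+(m_t-m_V)(1-m_V-e_t)\ge m_V(1-m_V)-|m_t-m_V|.\tag{8}$$
Use (8) on $\{t\le\tau\}$, which is independent of $V$, and use nonnegativity elsewhere. With (5) and (7), this yields
$$\mathbb E[Q^*-Q(e_t)]\ge\mathbb E\int ce_t-\frac{sD}2+sD\big(\mathbb P(\tau=\infty)-\eta\big).$$
Average these inequalities with the weights in $R_\theta$. By the definition of $\tau$,
$$\frac\theta T\sum_{t\le T}\mathbb E\int ce_t\ge sD\,\mathbb P(\tau<\infty).$$
Thus the average of $R_\theta-A\delta$ over $(\pi,V)$ is at least $sD(\frac12-\eta-3A\eta)\ge sD/4$. Using (4) and letting $\varepsilon\uparrow\kappa_T(\theta)$ proves (a).

**Part (b).** Take $\varepsilon\in[1/T,\kappa^{\rm fl}_T)$. Apply Lemma 2 with $\mathcal E=\{G/T\}$ and $\eta=1/16$, and define $s$ by (4). Let $w_0(x)$ minimize $v_V(x,\cdot)$. The design gives probability $g_t$ to each $w\ne w_0(x)$ and the remainder to $w_0(x)$. The environment is stationary, with Bernoulli outcomes of mean
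$$\mu=\tfrac12+sa(\pi-m_V)\mathbf 1\{w\ne w_0(x)\}.$$
Let $U$ be the whole log and the learner's seed. Comparison with $\mu\equiv1/2$ gives
$$I(\pi;U\mid V)\le4s^2G\int a^2v_V\le4s^2DT/\gamma\le I_0.$$
The actions $w\ne w_0(x)$ carry at least half of $D$. By (8) and Lemma 2(ii), the average regret is at least $sD(\frac12-\eta)\ge sD/4$. Conclude as before. ∎

## 4 Regret Upper Bound

### 4.1 The Policy Learning Algorithm

The algorithm works with a finite subset $\Pi_0\subseteq\Pi$, chosen in Section 5.1. Let $J=\lceil\log_2(KT)\rceil$ and $\gamma_j=2^j$, and note that $J+1\le\Lambda$.

**The estimator.** Consider a batch of $n$ rounds. At its start, fix a prior $\rho$ on $\Pi_0$ and nonnegative functions $f_t$ that are known to satisfy $f_t\le e_t$. Let $f$ be their average, and put $a_j=1/(1+\gamma_jf)$. In our own design, $f_t=e_t=f$. In the offline problem, $f_t=g_t$.

For $0\le j<J$, let $B_j(\pi)=b_n(\pi;\rho,f,\gamma_j)$, and let $\nu_j^\pi$ be the minimizer in (1). For the last level, let $\nu_J^\pi=\rho$ and $B_J(\pi)=\mathbb E_{\pi'\sim\rho}d_{f,\gamma_J}(\pi,\pi')$. The *width* of $\pi$ is
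$$B(\pi)=B(\pi;\rho,f)=\sum_{j=0}^JB_j(\pi).$$
Let $u_j^\pi$ be the mean of $\nu_j^\pi$. These rules form a chain from an approximation of $\pi$ to the common endpoint $e_\rho$. We estimate $Q(\pi)-Q(e_\rho)$ by
$$\widehat Q(\pi)=\frac1n\sum_tY_t\Big[\frac{f_t}{e_t}\sum_{j=0}^{J-1}\gamma_ja_j\,(u_j^\pi-u_{j+1}^\pi)\Big](X_t,W_t).\tag{9}$$
The weight of an observation thus depends on the policy being evaluated.

**The design.** Use batches $m=0,\dots,\lfloor\log_2T\rfloor$ of length $n_m=2^m$, truncating the last at round $T$. Start with the score $q_0\equiv0$ on $\Pi_0$. In batch $m$:

1. Choose a prior $\rho_m$ and a random rule $f_m\in\mathcal E_\theta(\rho_m)$ by applying Lemma 4 below to $q_m$. The prior is supported on policies that maximize the score plus 24 times the expected width.
2. Draw $f_m$ once and use it throughout the batch.
3. Compute (9) with $(\rho_m,f_m)$, and set $q_{m+1}=\widehat Q-6B$.

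Let $m(t)$ be the batch containing round $t$. If $\theta<1$, output
$$e_{T+1}=\frac1{(1-\theta)T}\sum_{t=1}^T\big(e_{\rho_{m(t)}}-\theta e_t\big).\tag{10}$$
The constraint $\theta e_t\le e_{\rho_{m(t)}}$ is exactly what makes (10) a rule.

### 4.2 Regret Analysis

**Theorem 2.** The following hold for every $\Pi$ and $P_X$.

(a) In every environment, the design above satisfies
$$R_\theta\le C\Lambda^{3/2}\big(\kappa_T(\theta)+1/T\big)+4\delta .$$

(b) $\mathcal R_T^{\rm fl}\le C\Lambda(\kappa_T^{\rm fl}+1/G)$.

(c) For $\theta=0$, the bound in (a) is also attained by a design that draws one rule before the experiment, never updates it, and outputs a member of $\Pi$.

Combining Theorems 1 and 2 gives the characterization.

**Corollary 1.** If $A\ge4$ and $\kappa_T(\theta)>1/T$, then
$$\frac{\kappa_T(\theta)}{CA\Lambda^{3/2}}\le\mathcal R_T(\theta,A)\le C\Lambda^{3/2}\kappa_T(\theta).$$

**Remark 1.** Fix $A\ge4$. Part (c) shows that, for every class, adaptivity improves the minimax regret of the learned policy by at most a factor $O(\Lambda^3)$. At $\theta=1$, our design only follows policies drawn from $\Pi$. Exploration outside the class is therefore never needed to attain the minimax rate for participants.

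## 5 Proof of the Upper Bound

### 5.1 Reduction to a Finite Class

Let $\kappa$ denote $\kappa_T(\theta)$ or $\kappa_T^{\rm fl}$, as appropriate. Suppose $\Pi$ contains $N$ policies whose pairwise Hamming distances $P_X(\pi\ne\pi')$ are at least $r$. Let $\rho$ be uniform on them. For any $e\le1$, the distance $d_{e,1}$ dominates the Hamming distance. Lemma 1 gives
$$2\kappa\ge-T^{-1}\log\big(1/N+\exp(-Tr)\big).$$
The right side tends to $r$ as $N\to\infty$. For $r=2\kappa+1/T$, there is therefore a finite maximal $r$-separated set $\Pi_0$. Its best policy $\pi^\circ$ satisfies
$$Q^*-Q(\pi^\circ)\le2\kappa+1/T.\tag{11}$$

### 5.2 Uniform Concentration with Policy-Dependent Weights

**Lemma 3.** Suppose that $f_t\equiv f$ throughout the batch, or that there is no drift. Let $q=\widehat Q-6B$. There is a random variable $Z$ such that, simultaneously for all $\pi,\pi'\in\Pi_0$,
$$q(\pi')-q(\pi)\le Q(\pi')-Q(\pi)+12B(\pi)+Z,\qquad\text{and}\qquad\mathbb EZ\le\frac2n\sum_t\mathbb E\int|\mu_t-\mu| .$$

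*Proof.* Condition on the start of the batch. Write $d_j=d_{f,\gamma_j}$, and let $\mathbb E_t$ denote expectation given the past before round $t$. For $j<J$ and $\sigma,\sigma'\in\Pi_0$, put
$$\xi_t=Y_t\Big[\frac{f_t}{e_t}a_j(\sigma-\sigma')\Big](X_t,W_t),\qquad M_j(\sigma,\sigma')=\frac{\gamma_j}n\sum_t(\xi_t-\mathbb E_t\xi_t).$$

*Fluctuations.* We have $|\xi_t|\le1$ and
$$\sum_t\mathbb E_t\xi_t^2\le n\int fa_j^2|\sigma-\sigma'|\le\frac n{\gamma_j}d_j(\sigma,\sigma').$$
Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, the process $\exp\sum_t[\pm(\xi_t-\mathbb E_t\xi_t)-\mathbb E_t\xi_t^2]$ is a supermartingale. By Jensen's inequality, the variables
$$Z_j^\pm=\frac{\gamma_j}n\log\mathbb E_{(\sigma,\sigma')\sim\rho\otimes\rho}\exp\Big(\frac n{\gamma_j}(\pm M_j-d_j)(\sigma,\sigma')\Big)$$
have nonpositive expectation.

Now let $\langle\cdot\rangle$ denote the average over $(\sigma,\sigma')\sim\nu_j^\pi\otimes\nu_{j+1}^\pi$. The Gibbs variational formula gives, for all $\pi$ at once,
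$$\pm\langle M_j\rangle\le\langle d_j\rangle+\frac{\gamma_j}n\big[\mathrm{KL}(\nu_j^\pi\|\rho)+\mathrm{KL}(\nu_{j+1}^\pi\|\rho)\big]+Z_j^\pm .$$

*Bias.* Because $\gamma_jfa_j=1-a_j$, under either hypothesis of the lemma
$$\frac{\gamma_j}n\sum_t\mathbb E_t\xi_t=Q(\sigma)-Q(\sigma')-\int a_j\mu(\sigma-\sigma')+\frac1n\sum_t\int(\mu_t-\mu)(1-a_j)(\sigma-\sigma').$$
The term $\int a_j\mu(\sigma-\sigma')$ is at most $d_j(\sigma,\sigma')$ in absolute value. Also, $a_j\le2a_{j+1}$ gives
$$d_j(\sigma,\sigma')\le d_j(\pi,\sigma)+2d_{j+1}(\pi,\sigma').$$
Apart from drift, the signed error of level $j$ as an estimate of $Q(u_j^\pi)-Q(u_{j+1}^\pi)$ is therefore at most $2B_j(\pi)+4B_{j+1}(\pi)+Z_j^\pm$.

*Drift.* After summing over levels, $\mu_t-\mu$ is multiplied by $\sum_j(1-a_j)(u_j^\pi-u_{j+1}^\pi)$. The coefficients $1-a_j$ increase with $j$ and lie in $[0,1]$. Summation by parts shows that this multiplier lies in $[-1,1]$.

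Finally, $a_0\ge1/2$ gives $|Q(\pi)-Q(u_0^\pi)|\le B_0(\pi)$. Altogether,
$$\pm\big[\widehat Q(\pi)-Q(\pi)+Q(e_\rho)\big]\le6B(\pi)+\sum_jZ_j^\pm+\frac1n\sum_t\int|\mu_t-\mu| .$$
Add the inequality with sign $+$ at $\pi'$ to the inequality with sign $-$ at $\pi$. ∎

### 5.3 Existence of the Design

For $n\le T$, define $\beta_n=2(J+1)^{3/2}\sqrt{T/n}\,\big(\kappa_T(\theta)+2/T\big)$.

**Lemma 4.** For every $n\le T$ and $q:\Pi_0\to\mathbb R$, there are a prior $\rho$ on $\Pi_0$ and a finitely supported random rule $f\in\mathcal E_\theta(\rho)$ such that, for all $\pi\in\Pi_0$,
$$q(\pi)+24\,\mathbb E_fB(\pi;\rho,f)\le\mathbb E_{\pi'\sim\rho}q(\pi')+24\beta_n .$$

*Proof.* We first show that for each $\rho$ there is a cell-constant $f\in\mathcal E_\theta(\rho)$ with
$$\mathbb E_{\pi\sim\rho}B(\pi;\rho,f)\le\beta_n.\tag{12}$$
Let $L=\sqrt{(J+1)T/n}\ge1$ and $\gamma_j'=L\gamma_j/(J+1)$. For each $j<J$, choose $e^{(j)}\in\mathcal E_\theta(\rho)$ with $F_T(\rho,e^{(j)},\gamma_j')\le\kappa_T(\theta)+1/T$. By Jensen's inequality, averaging $e^{(j)}$ within the cells of $\Pi_0$ does not increase $F_T$. We may therefore take it to be cell-constant. Put
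$$f=\frac1{J+1}\Big(e_\rho+\sum_{j<J}e^{(j)}\Big)\in\mathcal E_\theta(\rho).$$
Then $1/(1+\gamma_jf)\le L/(1+\gamma_j'e^{(j)})$ and $\gamma_j/n=L\gamma_j'/T$. By Lemma 1, $\mathbb E_\rho B_j\le2L(\kappa_T(\theta)+1/T)$ for $j<J$. For the last level,
$$\mathbb E_\rho B_J\le2\int\frac{e_\rho}{1+\gamma_Jf}\le\frac{2(J+1)K}{\gamma_J}\le\frac{2(J+1)}T .$$
Summing proves (12).

Let $S(\rho)$ be the convex hull of the vectors $B(\cdot\,;\rho,f)$, over cell-constant $f\in\mathcal E_\theta(\rho)$ satisfying (12). The admissible pairs $(\rho,f)$ form a compact set, and $B$ is continuous by (1). By Carathéodory's theorem, $S$ has a closed graph. Its values are nonempty convex subsets of $[0,2(J+1)]^{\Pi_0}$.

Apply Kakutani's fixed-point theorem to
$$(\rho,y)\longmapsto\{\text{priors supported on }\arg\max(q+24y)\}\times S(\rho).$$
At a fixed point, $y=\mathbb E_fB(\cdot\,;\rho,f)$ for a finitely supported random $f$. Moreover,
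$$\max(q+24y)=\mathbb E_\rho(q+24y)\le\mathbb E_\rho q+24\beta_n.\qquad∎$$

### 5.4 Expected Regret Upper Bound

*Part (a).* By (10) and the linearity of $Q$,
$$R_\theta=\frac1T\sum_{t=1}^T\mathbb E\big[Q^*-Q(e_{\rho_{m(t)}})\big].$$
This also holds at $\theta=1$, where $e_t=e_{\rho_{m(t)}}$. Define
$$r_m=\mathbb E[Q(\pi^\circ)-Q(e_{\rho_m})]\ge0,\qquad\bar B_m=\mathbb E B(\pi^\circ;\rho_m,f_m)\ge0 .$$
Apply Lemma 4 to $q_{m+1}$ at $\pi^\circ$. Then apply Lemma 3 to batch $m$ with $\pi=\pi^\circ$, and average over $\pi'\sim\rho_{m+1}$. Writing $Z_m$ for the variable in Lemma 3, we obtain
$$r_{m+1}+24\bar B_{m+1}\le12\bar B_m+\mathbb EZ_m+24\beta_{n_{m+1}} .$$
Multiply by $n_{m+1}=2n_m$ and sum. The terms $24n_m\bar B_m$ telescope. We have $\bar B_0\le\beta_1$ because $q_0\equiv0$, and $r_0\le1$. Hence
$$\sum_mn_mr_m\le1+24\sum_mn_m\beta_{n_m}+4T\delta .$$
Since $\sum_m\sqrt{n_m}\le4\sqrt T$, this inequality and (11) prove (a).

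*Part (c).* Apply Lemma 4 once, with $q\equiv0$ and $n=T$. This gives $\mathbb E B(\pi^\circ)\le\beta_T$. Output a maximizer of $\widehat Q-6B$. By Lemma 3, its expected regret against $\pi^\circ$ is at most $12\beta_T+2\delta$. Add (11).

*Part (b).* Take $n=T$, $f_t=g_t$ and $f=G/T$. Lemma 1 and the bound $\mathbb E_\rho B_J\le2/(\gamma_Jf)$ give, for every $\rho$,
$$\mathbb E_\rho B(\pi;\rho,f)\le2J\kappa_T^{\rm fl}+2/G.$$
Repeat the fixed-point argument with $q\equiv0$ and $S(\rho)=\{B(\cdot\,;\rho,f)\}$. It yields one $\rho$ for which this bound holds at every $\pi\in\Pi_0$. Conclude as in (c). The estimator (9) uses $e_t$ only through the logged value $e_t(X_t,W_t)$. ∎

## 6 Examples

We first record two tools for evaluating $\kappa_T$. Let $N(\epsilon)$ be the $\epsilon$-covering number of $\Pi$ in the Hamming distance under $P_X$. With $e=e_\rho$, the trivial hint gives $F_T\le K/\gamma$. The hint that names the nearest element of a cover gives $F_T\le2\epsilon+\gamma\log N(\epsilon)/T$. Therefore
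$$\kappa_T(\theta)\le2\epsilon+\sqrt{K\log N(\epsilon)/T}.\tag{13}$$

**Lemma 5.** Split the contexts into $k$ sets of equal probability. Suppose $\rho$ is a mixture of laws, under each of which $\pi$ is constant on these sets and its $k$ values are independent, each uniform on two distinct actions. If $e_\rho\le r$, then for every $\theta$,
$$\kappa_T(\theta)\ge\tfrac1{48}\min\big\{1,\sqrt{k/(rT)}\big\}.$$

*Proof.* Fix any rule $e$. Put $\gamma=\sqrt{T/(kr)}$ and $\bar a=1/(1+2\gamma r)$. Let $y_i$ be the fraction of the $i$th set on which $e(x,\pi(x))\le2r$. Since $\int ee_\rho\le r$, Markov's inequality gives $\mathbb E\sum_iy_i\ge k/2$. Also,
$$\frac T\gamma d_{e,\gamma}(\pi,\pi')\ge\sum_iz_i\mathbf 1\{\pi\ne\pi'\text{ on set }i\},\qquad z_i=\frac{T\bar ay_i}{\gamma k}\le\frac12 .$$
Under each mixture component for $\pi'$, these indicators are independent with means at least $1/2$. Since $(1+\exp(-z))/2\le\exp(-z/4)$ on $[0,1]$, formula (1) gives $\mathbb E_\rho b_T\ge\bar a/8$. Apply Lemma 1. ∎

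### 6.1 Monotone Dosing

Let $X$ be uniform on $[0,1]$, and let $\Pi$ contain all nondecreasing maps into $K=2k$ ordered doses. Split $[0,1]$ into $k$ equal intervals. On the $i$th interval, assign dose $\ell+i+\sigma_i$, where $\ell$ is uniform on $\{0,\dots,k-1\}$ and the $\sigma_i$ are independent fair bits. Lemma 5 applies with $r=1/k$. Rounding the jump locations gives $\log N(1/T)\le K\log(KT+1)$.

By (13) and Corollary 1, the minimax regret is $\min\{1,K/\sqrt T\}$ up to logarithmic factors, for every $\theta$ and fixed $A\ge4$.

### 6.2 A Class for Which a Floor Is Optimal

Let $K=2$ and let $X$ be uniform on $[0,1]^2$. A policy in $\Pi_M$ treats exactly one square in each row of the $M\times M$ grid. Let $\Pi=\bigcup_{M\ge2}\Pi_M$.

**Proposition 1.** For this class,
$$\kappa_T^{\rm fl}\le C\sqrt{\log T/G},\qquad\kappa_T(0)\le C\sqrt{\log T/T},\qquad\kappa_T(1)\ge\frac1{6\lceil T^{1/3}\rceil}.$$

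*Proof.* Take $e\equiv g$ and any prior. Let the hint report $M$ if $M\le T$, and otherwise report only that $M>T$. This uses at most $\log T$ nats. Given $M\le T$, leaving the policy unspecified contributes at most $2/(M\gamma g)$ to $F_T$. Revealing it contributes at most $\gamma M\log M/T$. Choosing the cheaper option gives
$$F_T\le\gamma\log T/T+\sqrt{2\log T/(gT)}+2/T.$$
The trivial hint gives $F_T\le1/(\gamma g)$. Taking the smaller bound, with $g=G/T$ and then $g=1/2$, proves the first two claims.

For the third, let $M=\lceil T^{1/3}\rceil$. Since $F_T$ decreases in $T$, we may assume $T=M^3$. Take $\rho$ uniform on $\Pi_M$ and $\gamma=M$. Then $(T/\gamma)d_{e_\rho,\gamma}(\pi,\pi')$ is at least the number of rows in which $\pi$ and $\pi'$ differ. Formula (1) gives $b_T\ge-M^{-1}\log\big((1+\exp(-1))/2\big)\ge1/(3M)$. Apply Lemma 1. ∎

This class is learnable offline at nearly the parametric rate, yet participants must suffer total regret of order $T^{2/3}$, up to logarithmic factors. That rate is attained by rerunning the learner of Theorem 2(b) on doubling batches with floor $T^{-1/3}/2$, in the manner of Langford and Zhang (2007).

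### 6.3 The Role of Drift

Theorem 1(a) fails if only exactly stationary environments are allowed. The reason is that the optimal value of a class can sometimes be estimated faster than its optimal policy can be learned (Blum and Hu, 2018; Kong et al., 2020).

**Proposition 2.** For even $K$ and $T=K^4$, there is a class with $\kappa_T(0)\ge1/48$ for which some design has $R_0\le C\sqrt{\log K/K}$ in every stationary environment.

*Proof.* Take $k=K^3$ equally likely contexts, and split the actions into $K/2$ pairs. A policy selects one pair and assigns its two actions arbitrarily. Lemma 5 with $r=1/K$ gives the first claim.

Partition the contexts at random into $K/2$ equal groups, one for each pair. For $T/2$ rounds, randomize evenly within the pair assigned to the current context. Each sampled context–action combination is seen $K/4$ times in expectation. By Bernstein's inequality and a union bound, the importance-weighted estimates of their means have expected maximal error $O(\sqrt{\log K/K})$.

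Estimate each pair's optimal value by averaging the larger estimated mean over its group. Restricting to a random group adds an error of variance at most $1/(2K^2)$. The expected maximum of these errors over pairs is at most $K^{-1/2}$.

Select the pair with the largest estimate. Randomize within it at all contexts for the remaining rounds, and output the empirically better action at each context. The same Bernstein bound finishes the proof. ∎

This design trusts a few contexts to represent the rest, so a small drift on those contexts defeats it. Theorem 1 shows that every design that substantially beats $\kappa_T(\theta)$ is similarly sensitive to drift.

## 7 Discussion

One functional governs offline learning from floored logs, pure exploration, regret minimization and every weighted compromise between the last two. These problems differ only in which assignment rules may be paired with a prior. The matching algorithm uses policy-dependent weights and logarithmically many batches, which addresses both questions of Zhan et al. (2021) at the level of minimax rates.

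The result has several limits. The context distribution is assumed known. The design comes from a fixed-point theorem, and we make no claim of computational efficiency. For $0<\theta<1$, the output rule may lie outside $\Pi$. For adaptive designs under exact stationarity, our upper bound holds but need not be tight, and Proposition 2 shows that a characterization there would also have to account for the cost of estimating optimal values.
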